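\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\expect}{\mathsf{E}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\bn}{{\boldsymbol{n}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\br}{{\mathbf{r}}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{{\mathcal{B}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Block Error Limit for Gaussian Random Codes in Massive Multiple-Access with Interference Treated as Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2020, M\"uller \cite{mueller:21} found that Gaussian random codes of fixed size and energy attain the block error probability of an orthogonal constellation as the number of users grows. His theorem concerns minimum distance decoding, with residual interference modeled as white Gaussian noise independent of the user's codebook. It was derived from an exact finite-length formula by an asymptotic analysis of the generalized Marcum Q-function.

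This work proves the theorem, including almost sure convergence, by projecting the codewords onto the vector of interference and noise. At every blocklength, the projections are independent Gaussian variables, and the decoder compares their differences with thresholds that concentrate at a constant. Neither the finite-length formula, nor the Marcum function, nor the central limit theorem is needed.

The same argument bounds the deviation from the limit for a finite number of users. It also covers non-Gaussian interference, provided that it is independent of the user's codebook and message and that its empirical power converges almost surely.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When very many devices send a few bits each, the natural limit is one in which the blocklength grows with the number of users and not with the size of a message. Channels with a growing number of users were studied in \cite{chen:17}. The regime of fixed payload and per-user error probability was put forward in \cite{polyanskiy:17}.

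For this regime, M\"uller \cite{mueller:21} proposed Gaussian random codes with iterative soft cancellation of interference. His analysis rests on \cite[Theorem~1]{mueller:21}, which gives the limiting block error probability of a user when the residual interference is treated as additive white Gaussian noise (AWGN). The proof starts from an exact formula of \cite{mueller:20} in terms of the generalized Marcum Q-function. It approximates this function by the central limit theorem as its order and both arguments diverge, expands two square roots, and then eliminates two of three auxiliary random variables in turn.

The same limit was obtained in \cite{hsieh:21} for a different decoder, approximate message passing, by means of state evolution. To the best of our knowledge, the derivation in \cite{mueller:21} is the only published one for the minimum distance decoder.

This work has two aims:
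\begin{enumerate}
\item Prove \cite[Theorem~1]{mueller:21} in a few lines from first principles.
\item Read off from that proof what happens for finitely many users, and for independent interference that is not Gaussian.
\end{enumerate}

Three standard methods suffice:
\begin{enumerate}[A)]
\item Expanding the difference of two decoding metrics into a squared distance and a term that is linear in the noise. This was combined with the law of large numbers in \cite[Sec.~II-D]{pang:24} for two codewords in Cauchy noise.
\item Fixing the noise and averaging over the Gaussian codebook, so that only the norm of the noise matters. This idea is known from Lapidoth's work on nearest neighbor decoding \cite{lapidoth:96}; see also \cite{scarlett:17}.
\item The Chernoff bound for chi-square variables.
\end{enumerate}
None of them is new. The contribution is the observation that Methods A and B together exhibit the orthogonal constellation before any limit is taken.

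Section~\ref{model} fixes the assumptions. Section~\ref{limit} states the theorem, whose complete proof is in Appendix~\ref{appproof}; the Chernoff bound is rederived in Appendix~\ref{apptail}. Sections~\ref{finite} and \ref{nongauss} serve the second aim, and Section~\ref{conc} concludes.

\section{System Model}
\label{model}

The setting is that of \cite{mueller:21}. Each of $M$ users holds a codebook of $2^K$ words in $\setR^{MN}$ and selects one of them by a uniformly distributed message. With $\bc^{(m)}$ denoting the word of user $m$, the channel output is
\begin{equation}
\label{channel}
\br=\sum_{m=1}^M \bc^{(m)}+\bn ,
\end{equation}
where $\bn$ is AWGN of unit variance. Codebooks, messages, and noise are mutually independent.

The users form groups ${\cal G}_1,\dots,{\cal G}_J$ of sizes $\alpha_1M,\dots,\alpha_JM$. In group ${\cal G}_j$, all codeword entries are independent identically distributed (iid) as ${\cal N}(0,P_j/M)$ with $P_j>0$. The parameters $K\ge1$, $N>0$, $\alpha_j$, and $P_j$ stay fixed, while $M$ grows through values for which $MN$ and the group sizes are integers.

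If cancellation leaves a fraction $v_i$ of the power of group ${\cal G}_i$, the limiting power of interference and noise and the multiuser efficiency are
\begin{equation}
\label{defeta}
I=1+\sum_{i=1}^J\alpha_iv_iP_i
\qquad\text{and}\qquad
\eta=\frac1I .
\end{equation}

Consider a user in group ${\cal G}_j$ with codebook $\bc_1,\dots,\bc_{2^K}$ and message $\ell$. Its decoder observes
\begin{equation}
\by=\bc_\ell+\bz
\end{equation}
and returns the codeword nearest to $\by$. Ties have probability zero and are counted as errors.

\textit{Treating residual interference as AWGN} means that $\bz$ is independent of the user's codebook and message, and that
\begin{equation}
\label{awgn}
\bz\sim{\cal N}(\boldsymbol 0,I_M\mathbf I)
\quad\text{with constants}\quad 0<I_M\to I .
\end{equation}
The proof in \cite{mueller:21} works with $I_M=I$. Allowing $I_M$ to vary includes the channel \eqref{channel} before cancellation, where all $v_i=1$ and \eqref{awgn} holds exactly with $I_M=I-P_j/M$. After cancellation, independence and \eqref{awgn} are hypotheses of the theorem, both here and in \cite{mueller:21}.

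A statement on almost sure convergence must specify what is held fixed while the user's codebook is averaged out. We leave this choice free. For each $M$, let $S$ be any random object such that the pair $(S,\bz)$ is independent of the user's codebook and message, and set
\begin{equation}
p_{j|S}=\Pr(\text{decoding error}\mid S).
\end{equation}
A constant $S$ gives the fully averaged error probability. The choice $S=\bz$ averages over nothing but the user's own codebook and message. Before cancellation, $S$ may also be the collection of all other users' codebooks. The systems for different $M$ share a probability space, on which they may depend on each other in any way.

\section{Asymptotic Block Error Probability}
\label{limit}

Let $\D x=\e^{-x^2/2}\,\mathrm dx/\sqrt{2\pi}$ and $\Q(t)=\int_t^\infty\D x$. The following is \cite[Theorem~1]{mueller:21}, with the conditioning made explicit. It is proved in Appendix~\ref{appproof}.

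\begin{theorem}
\label{main}
In the model of Section~\ref{model}, with minimum distance decoding and residual interference treated as AWGN, the ensemble-averaged block error probability $p_{j|S}$ of any user in group ${\cal G}_j$ converges almost surely to
\begin{equation}
\label{pj}
p_j=1-\int_{\setR}\Q\left(x-\sqrt{\eta NP_j}\right)^{2^K-1}\D x
\end{equation}
as $M\to\infty$.
\end{theorem}

Expression \eqref{pj} is the classical error probability of $2^K$ orthogonal signals \cite{proakis:00}. In \cite{mueller:21}, this is interpreted by the asymptotic orthogonality of the codewords. That interpretation suggests fixing the codebook and projecting the noise onto the codewords. Such projections are correlated for finite $M$, and an average over $\bz$ does not by itself give the limit for a fixed interference.

Here, the roles are exchanged: the codewords are projected onto $\bz$. Since they are independent and isotropic, their normalized projections $x_1,\dots,x_{2^K}$ are exactly iid standard Gaussian, whatever $\bz$ is. The first message is decoded correctly if and only if $x_k<x_1+t_k$ for all $k\ge2$. This is the decision rule for orthogonal signals, except that the thresholds $t_k$ are random. Each of them is a ratio of lengths and concentrates at $\sqrt{\eta NP_j}$, which is all that the proof has to check.

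\section{Finite User Case}
\label{finite}

The proof also quantifies the convergence. Under the assumptions of Theorem~\ref{main} with $I_M=I$, we have for every $M$ and every $0<\delta\le\frac12$
\begin{equation}
\label{finitebound}
\expect\left|p_{j|S}-p_j\right|\le\delta\sqrt{\eta NP_j}+2^{K+1}\e^{-MN\delta^2/8}.
\end{equation}

To see this, use the notation of Appendix~\ref{appproof}. If $|u_k-1|\le\delta$ for all $k$, then \eqref{ratio} gives
\begin{equation}
(1-\delta)^2\le\frac{1-\delta}{\sqrt{1+\delta}}\le\frac{t_k}{a}\le\frac{1+\delta}{\sqrt{1-\delta}}\le(1+\delta)^2 .
\end{equation}
Hence, \eqref{bad} holds with $\epsilon=\frac52a\delta$. By \eqref{defG}, $G(t)=\expect\Q(\max_{k\ge2}x_k-t)$, so $G$ has Lipschitz constant $1/\sqrt{2\pi}$. As $\frac52<\sqrt{2\pi}$, \eqref{sandwich} yields $|p_{j|S}-p_j|\le a\delta+\Pr(\cB\mid S)$. Taking expectations proves \eqref{finitebound}.

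For fixed $K$, $N$, and powers, the choice $\delta^2=8\ln(MN)/(MN)$ shows that the mean deviation is $O(\sqrt{\ln M/M})$. This rate is not claimed to be tight.

\section{Non-Gaussian Interference}
\label{nongauss}

Keep $\bz$ independent of the user's codebook and message, but replace \eqref{awgn} by the assumption
\begin{equation}
\label{emp}
\frac{\|\bz\|^2}{MN}\to I\qquad\text{almost surely}.
\end{equation}
Then, $p_{j|\bz}$ still converges almost surely to $p_j$.

Indeed, take $S=\bz$ and $I_M=I$ in Appendix~\ref{appproof}, and fix a realization that satisfies \eqref{emp}. For all large $M$, we have $\bz\ne\boldsymbol 0$ and $|u_1-1|\le\delta$. The derivation of \eqref{sandwich} does not use the distribution of $\bz$. The variables $u_k$ with $k\ge2$ are independent of $\bz$, so the bound in \eqref{bad} now applies to $\Pr(\cB\mid\bz)$ itself. The last step of the proof is unchanged.

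\section{Conclusions}
\label{conc}

The block error limit of \cite{mueller:21} follows from one expansion of a squared distance and the concentration of $2^K$ lengths. The Gaussian variables in \eqref{pj} are supplied by the codebook at every blocklength, so no Gaussian approximation is required.

The assumption that matters is the independence of the interference from the user's own codebook. Whether a particular iterative receiver preserves it is a separate question, which Theorem~\ref{main} does not address.

\appendices

\section{Unconditional Block Error Probability}
\label{appproof}

This appendix proves Theorem~\ref{main}. Put $a=\sqrt{\eta NP_j}$. By symmetry of the ensemble, assume that $\bc_1$ is sent. Since $\bz\ne\boldsymbol 0$ almost surely, we may define
\begin{equation}
x_k=\frac{\bc_k^\dagger\bz}{\sqrt{P_j/M}\,\|\bz\|},
\qquad
t_k=\frac{\|\bc_1-\bc_k\|^2}{2\sqrt{P_j/M}\,\|\bz\|}.
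\end{equation}
From $\|\by-\bc_k\|^2-\|\by-\bc_1\|^2=\|\bc_1-\bc_k\|^2+2(\bc_1-\bc_k)^\dagger\bz$, decoding is correct if and only if
\begin{equation}
\label{rule}
x_k<x_1+t_k\qquad\text{for all }k\ge2 .
\end{equation}

Given $(S,\bz)$, the $x_k$ are the components of independent standard Gaussian vectors along a fixed unit vector. Thus, they are iid ${\cal N}(0,1)$. Integrating over $x=-x_1$, we get for every constant $t$
\begin{align}
G(t)&:=\Pr(x_k<x_1+t\text{ for all }k\ge2\mid S)\nonumber\\
&\phantom{:}=\int_\setR\Q(x-t)^{2^K-1}\,\D x .
\label{defG}
\end{align}
The function $G$ is continuous, and $G(a)=1-p_j$.

Fix $\epsilon>0$ and let $\cB$ be the event that $|t_k-a|>\epsilon$ for some $k\ge2$. Outside $\cB$, the event in \eqref{defG} with $t=a-\epsilon$ implies \eqref{rule}, which in turn implies that event with $t=a+\epsilon$. Therefore, regardless of how the $t_k$ depend on the $x_k$,
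\begin{multline}
\label{sandwich}
G(a-\epsilon)-\Pr(\cB\mid S)\le1-p_{j|S}\\
\le G(a+\epsilon)+\Pr(\cB\mid S).
\end{multline}

It remains to show that $\Pr(\cB\mid S)$ vanishes. Write $u_1=\|\bz\|^2/(MNI_M)$ and $u_k=\|\bc_1-\bc_k\|^2/(2NP_j)$ for $k\ge2$, so that
\begin{equation}
\label{ratio}
t_k=\sqrt{\frac{NP_j}{I_M}}\,\frac{u_k}{\sqrt{u_1}} .
\end{equation}
As $I_M\to I$, there is a $\delta\in(0,1)$ such that, for all large $M$, $\cB$ can only occur if $|u_k-1|>\delta$ for some $k\ge1$. Each $u_k$ is the average of $MN$ squares of iid standard Gaussian variables. The union bound and the Chernoff bound \eqref{chernoff} give
\begin{equation}
\label{bad}
\Pr(\cB)\le2^{K+1}\e^{-MN\delta^2/8}.
\end{equation}
Hence, $\sum_M\Pr(\cB\mid S)$ has finite expectation, and its terms tend to zero almost surely. Letting $M\to\infty$ in \eqref{sandwich}, and then $\epsilon\to0$ along a sequence, we obtain $1-p_{j|S}\to G(a)=1-p_j$ almost surely. \hfill$\blacksquare$

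\section{Tails of the Chi-Square Distribution}
\label{apptail}

The following textbook bound is included for completeness. Let $u$ be the average of the squares of $n$ iid standard Gaussian variables. For $|\lambda|\le\frac14$,
\begin{align}
\frac1n\ln\expect\e^{\lambda n(u-1)}
&=-\lambda-\frac12\ln(1-2\lambda)=\sum_{i=2}^\infty\frac{(2\lambda)^i}{2i}\nonumber\\
&\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .
\end{align}
Markov's inequality with $\lambda=\pm\delta/4$ gives, for $0<\delta\le1$,
\begin{equation}
\label{chernoff}
\Pr(|u-1|>\delta)\le2\,\e^{-n\delta^2/8}.
\end{equation}

\end{document}
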